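# A Short Proof that Hyperassignment with Heads and Tails of Size at Most Two is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperassignment problem (HAP) is an assignment problem on directed hypergraphs that arises in railway planning. Borndörfer and Heismann derived from the hardness of 3-dimensional matching that HAP is $\mathcal{NP}$-hard, even if the tail and the head of each hyperarc have the same size and this size is at most two. We prove their theorem by one short reduction from satisfiability, so that Cook's theorem is the only result needed. We also show that, if the hardness of 3-dimensional matching is taken for granted, a single hyperarc per triple suffices.

## 1 Introduction

A railway operator must decide which trip each vehicle serves next, and prefers to make the same decision on every day of the week. Borndörfer and Heismann [1] bundle such parallel decisions into hyperarcs, which turns an assignment problem into a hyperassignment problem. Their main theorem [1, Theorem 3.1] states that heads and tails of equal size at most two already make this problem $\mathcal{NP}$-hard. Refinements for partitioned hypergraphs and for approximation, which we do not treat here, can be found in [2].

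The proof in [1] starts from 3-dimensional matching. Together with the textbook results on which it rests, see [5, Section 3.1], it consists of three reductions:

$$\text{SAT} \to \text{3-SAT} \to \text{3-dimensional matching} \to \text{HAP}.$$

Most of the work is in the second one, which has components for setting truth values, for testing clauses, and for "garbage collection". We replace the whole chain by one reduction. A variable becomes a ring of vertices that either stands still or turns by one position. A clause becomes a single vertex that has to join an arc of some ring. Arcs that no clause joins are used on their own, so there is no garbage to collect.

Representing a binary choice by the two states of a ring is a classical idea. It occurs in the reductions to 3-dimensional matching of Karp [6] and of Garey and Johnson [5], and in hardness proofs for other matching problems such as [7]. The closest version known to us is that of Caracciolo, Fichera, and Sportiello [3], who choose between the identity and a cyclic shift on the clauses containing a variable. Our contribution is the observation that, in a directed hypergraph, these rings and one vertex per clause already form a complete reduction.

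Section 2 fixes the terminology and Section 3 contains the proof. Section 4 independently simplifies the reduction of [1] itself.

## 2 Notions on Hyperassignments

The following definitions are equivalent to those of [1].

**Definition 2.1** (Directed Hypergraph)**.** A *directed hypergraph* $D = (V, A)$ has a finite set $V$ of *vertices* and a set $A$ of *hyperarcs*. A hyperarc is a pair $a = (T_a, H_a)$ of nonempty subsets of $V$, its *tail* and its *head*. It *leaves* the vertices in $T_a$ and *enters* those in $H_a$. If both sets are singletons, $a$ is an *arc*.

As in [1], the tail and the head of a hyperarc may intersect.

**Definition 2.2** (Hyperassignment)**.** A set $F \subseteq A$ is a *hyperassignment* in $D$ if every vertex is left by exactly one member of $F$ and entered by exactly one member of $F$.

**Problem 2.3** (Hyperassignment Problem (HAP))**.**

*Input:* A directed hypergraph $D = (V, A)$ and costs $c_A : A \to \mathbb{R}$.

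*Output:* A hyperassignment $F$ that minimizes $\sum_{a \in F} c_A(a)$, or the answer that $D$ has none.

## 3 Hardness of the Hyperassignment Problem

We use only Cook's theorem [4], see also [5, Section 2.6]: it is $\mathcal{NP}$-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable.

**Theorem 3.1** (Borndörfer and Heismann [1])**.** *HAP is $\mathcal{NP}$-hard on directed hypergraphs in which every hyperarc $a$ satisfies $|T_a| = |H_a| \le 2$. This holds already for $c_A \equiv 0$, i.e., for deciding whether a hyperassignment exists.*

*Proof.* Consider a formula with variable set $X$ and clauses $C_0, \dots, C_{m-1}$. We may assume $m \ge 2$, and we read clause indices modulo $m$. Take a vertex $w_j$ for each $j$, and a vertex $v_{x,j}$ for each $x \in X$ and each $j$. For all $x$, $j$, and $b \in \{0,1\}$, take the hyperarcs

$$
\begin{aligned}
&\big(\{v_{x,j}\},\ \{v_{x,j+b}\}\big) && \text{always}, \\
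&\big(\{v_{x,j}, w_j\},\ \{v_{x,j+b}, w_j\}\big) && \text{if setting } x = b \text{ makes a literal of } C_j \text{ true}.
\end{aligned}
$$

In both cases, call $b$ the *step* of the hyperarc. The construction takes polynomial time, and heads and tails have the required sizes. We show that the formula is satisfiable if and only if there is a hyperassignment.

Let $t : X \to \{0,1\}$ satisfy the formula. Leave every vertex $v_{x,j}$ by its arc of step $t(x)$. Then every $v_{x,j}$ is also entered exactly once. For each $j$, choose one variable $x$ whose value $t(x)$ makes a literal of $C_j$ true, and add $w_j$ to the tail and the head of the arc leaving $v_{x,j}$. Different indices $j$ affect different arcs, so the result is a hyperassignment.

Conversely, let $F$ be a hyperassignment, and let $b_{x,j}$ be the step of the member of $F$ that leaves $v_{x,j}$. If $b_{x,j} = 1$ and $b_{x,j+1} = 0$, then $v_{x,j+1}$ would be entered twice. Hence

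$$b_{x,0} \le b_{x,1} \le \dots \le b_{x,m-1} \le b_{x,0},$$

and these steps have a common value $t(x)$. For each $j$, the member of $F$ that leaves $w_j$ also leaves some $v_{x,j}$, so its step is $t(x)$. By construction, $x = t(x)$ makes a literal of $C_j$ true. Thus $t$ satisfies the formula. □

The theorem remains true if the tail and the head of each hyperarc are required to be disjoint. To see this, add a copy $u'$ and an arc $(\{u'\}, \{u\})$ for each vertex $u$, and replace every original hyperarc $(T, H)$ by $(T, \{u' : u \in H\})$. The added arcs belong to every hyperassignment. They leave each copy once and enter each original vertex once, so the conditions on the other hyperarcs are exactly the original ones.

## 4 Reduction from 3-Dimensional Matching without Auxiliary Arcs

The proof can also be simplified without changing the starting point of [1]. An instance of *3-dimensional matching* is a set $E \subseteq \{1, \dots, n\}^3$. A subset $M \subseteq E$ is a *perfect matching* if, in each of the three coordinates, each of the numbers $1, \dots, n$ occurs in exactly one triple of $M$. Deciding whether one exists is $\mathcal{NP}$-complete [6].

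*Second proof of Theorem 3.1.* Take the vertices $1, \dots, n, 1', \dots, n'$, and represent each triple $(i,j,k) \in E$ by the hyperarc

$$\big(\{i, j'\},\ \{k, k'\}\big).$$

For $M \subseteq E$, the tails of the corresponding hyperarcs partition the vertex set if and only if each number occurs exactly once in the first coordinate and exactly once in the second. The heads do so if and only if each number occurs exactly once in the third coordinate. The hyperassignments therefore correspond precisely to the perfect matchings. □

Doubling the third coordinate is the idea of [1]. There the two copies are new vertices, and a second family of arcs leads from them back to the vertices of the first two coordinates. This requires $4n$ vertices and up to $3|E|$ hyperarcs. Using the same $2n$ vertices for tails and heads removes the second family and leaves exactly $|E|$ hyperarcs.
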